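\documentclass[a4paper, 12pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Lt}{\mathcal{L}}
\newcommand{\Ctx}{\mathcal{C}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FDs}{\mathbf{F}}
\newcommand{\tr}{\mathtt{true}}
\newcommand{\fa}{\mathtt{false}}
\newcommand{\nul}{\mathtt{null}}
\newcommand{\imp}{\rightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Problem}[3]{%
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{#1}\\[0.3em]
\begin{tabular}{l p{0.76\textwidth}}
\textit{Input:} & #2 \\
\textit{Question:} & #3
\end{tabular}
\end{minipage}}
\end{center}}

\title{Thresholds and default values: a short proof of the complexity of
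possible and certain functional dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the framework of declarative comparabilities of Nourine, Petit and Vilmin, the validity
of a functional dependency (FD) depends on an interpretation of equality, called a reality.
Their main complexity theorem takes as input a relation, an FD, and for each attribute an
explicitly given finite lattice with a polynomial-time comparability function.
It states that certainty, strong certainty and possibility of the FD are decidable in
polynomial time, whereas strong possibility is $\NP$-complete.
We give a simpler, self-contained proof of all four statements.
For hardness, we use a context in which a strong reality just picks a Boolean default for
the missing values of each column, so that a formula is encoded by a partial truth table.
The polynomial cases follow from a single condition on thresholds.
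The same condition decides in polynomial time whether a set of FDs holds in a common (not
necessarily strong) reality, a question that these authors left open.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

If equality can be understood in several ways, how hard is it to tell whether a functional
dependency (FD) holds for one of them, or for all of them?
Nourine, Petit and Vilmin \cite{NPV} made this question precise.
In their framework, comparing two values of an attribute yields an element of a lattice,
which is then interpreted as ``equal'' or ``different''.
Interpretations that preserve meets are \emph{realities}, and those that also preserve
joins are \emph{strong realities}.
An FD is \emph{(strongly) possible} if some (strong) reality satisfies it, and
\emph{(strongly) certain} if all of them do.

The main complexity result of \cite{NPV} classifies the four resulting decision problems,
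with the attribute lattices given explicitly and the comparisons computable in polynomial
time: strong possibility is $\NP$-complete, and the other three are polynomial
\cite[Theorems 3--6]{NPV}.
The polynomial cases are obtained there from the lattice generated by all comparisons of
tuples, through its closure operator and two structural lemmas.
Hardness is obtained by encoding literals as distances between integers.
We know of no other proof of this classification.

In this paper, we prove it under the same hypotheses, without the generated lattice and
without arithmetic.
The only outside result we use is the $\NP$-completeness of \textsc{3-SAT}.

\paragraph{Contributions.}
Under the input conventions above, we obtain the following.
\begin{itemize}
\item We give a short proof of the classification.
\begin{itemize}
\item One argument, an exchange of two quantifiers, settles both certainty and strong
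certainty.
Possibility follows by monotonicity.
\item Hardness of strong possibility follows by reading a formula as a truth table with
missing entries.
All attributes share one fixed reflexive comparability function on three values.
Two values would not be enough, unless $\mathsf{P} = \NP$.
\end{itemize}
\item We decide in polynomial time whether some reality, not required to be strong,
satisfies every FD of a given set.
This answers a question of \cite[Sections 5.2 and 7]{NPV}.
\end{itemize}

\paragraph{Paper organization.}
Section \ref{sec:nutshell} shows the reduction on an example.
Section \ref{sec:preliminaries} gives the definitions, and Section \ref{sec:thresholds}
describes realities by thresholds.
The complexity results are proved in Section \ref{sec:fd}.
Section \ref{sec:related} compares the arguments with earlier ones, and Section
\ref{sec:conclusion} concludes.

\section{The reduction in a nutshell}
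\label{sec:nutshell}

A clause says that a formula is false on all assignments matching some pattern.
Satisfiability says that the formula is true on some unknown assignment.
Both kinds of statement can be written as rows of a truth table with missing entries.

\begin{example}(Running example)
Table \ref{tab:example} represents the formula
\[
\varphi = (x_1 \lor \bar{x}_2 \lor x_3) \land (\bar{x}_1 \lor x_2 \lor \bar{x}_4) \land
(x_2 \lor \bar{x}_3 \lor x_4).
\]
Column $A$ holds the claimed value of $\varphi$.
Row $t_0$ is the unknown assignment, and $t_1, t_2, t_3$ are the patterns excluded by the
three clauses.
\begin{table}[ht!]
\centering
\begin{tabular}{c | c c c c | c}
      & $x_1$  & $x_2$  & $x_3$  & $x_4$  & $A$ \\ \hline
$t_0$ & $\nul$ & $\nul$ & $\nul$ & $\nul$ & $\tr$ \\
$t_1$ & $\fa$  & $\tr$  & $\fa$  & $\nul$ & $\fa$ \\
$t_2$ & $\tr$  & $\fa$  & $\nul$ & $\tr$  & $\fa$ \\
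$t_3$ & $\nul$ & $\fa$  & $\tr$  & $\fa$  & $\fa$
\end{tabular}
\caption{The partial truth table of $\varphi$}
\label{tab:example}
\end{table}
\end{example}

Now choose a default value in each column, and read every $\nul$ of the column as this
value.
The FD $x_1x_2x_3x_4 \imp A$ says that the resulting truth table does not contradict
itself.

\begin{example}(Continued)
With the defaults $(\tr, \fa, \tr, \tr)$, the rows $t_0$ and $t_2$ coincide on the
variables and the FD fails.
Accordingly, this assignment falsifies the second clause.
With the defaults $(\tr, \tr, \tr, \tr)$, the FD holds and $\varphi$ is satisfied.
\end{example}

To turn this into a proof, we compare two values by returning \emph{the set of defaults
that make them equal}.
The strong realities are then exactly the choices of defaults.

\section{Preliminaries}
\label{sec:preliminaries}

The definitions in this section are those of \cite{NPV}.

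\paragraph{Relational model}
A \emph{relation scheme} $R$ is a finite set of attributes, each attribute $B$ having a
domain $\dom(B)$.
A \emph{tuple} $t$ assigns a value $t[B] \in \dom(B)$ to each $B \in R$, and a
\emph{relation} $r$ is a finite set of tuples.
An FD is an expression $X \imp A$ with $X \subseteq R$ and $A \in R \setminus X$.
It holds \emph{classically} in $r$ if any two tuples of $r$ that coincide on $X$ coincide
on $A$.

\paragraph{Lattices, contexts}
Lattices are finite, with meet $\land$, join $\lor$, bottom $0$ and top $1$.
An element $a \neq 0$ is \emph{co-prime} if $a \leq x \lor y$ always implies $a \leq x$ or
$a \leq y$.

An \emph{attribute context} for $B$ consists of a lattice $\Lt_B$, disjoint from
$\dom(B)$, and a surjective commutative map $f_B \colon \dom(B) \times \dom(B) \to \Lt_B$,
called the \emph{comparability function}.
This function is \emph{reflexive} if $f_B(u, u) = 1_B$ for all $u$; reflexivity is not
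assumed in general.
A \emph{scheme context} $\Ctx_R$ provides an attribute context for each $B \in R$.
We order $\Lt_R = \prod_{B \in R} \Lt_B$ attribute-wise, and put
\[
f_R(t, t') = \langle f_B(t[B], t'[B]) \rangle_{B \in R},
\qquad
f_R(r) = \{ f_R(t, t') \mid t, t' \in r \} \subseteq \Lt_R.
\]

\begin{definition}[reality, strong reality]
An \emph{interpretation} of $B$ is an increasing map $h_B \colon \Lt_B \to \{0, 1\}$ with
$h_B(0_B) = 0$ and $h_B(1_B) = 1$.
Choosing one for each attribute defines a map $g \colon \Lt_R \to 2^R$ by
$g(z) = \{B \in R \mid h_B(z[B]) = 1\}$.
This map is a \emph{reality} if $g(x \land y) = g(x) \cap g(y)$ for all $x, y$.
It is a \emph{strong reality} if moreover $g(x \lor y) = g(x) \cup g(y)$ for all $x, y$.
\end{definition}

\begin{definition}[satisfaction]
We write $r \models_g X \imp A$ if $X \subseteq g(z)$ implies $A \in g(z)$ for every
$z \in f_R(r)$.
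\end{definition}

\noindent\textbf{Complexity assumption:}
as in \cite{NPV}, the scheme context belongs to the input.
The elements of each $\Lt_B$ are listed, and $f_B$, $\leq$, $\land$, $\lor$ are computable
in polynomial time.
Hence $f_R(r)$, which has at most $|r|^2$ elements, is computable in polynomial time.
This assumption applies to every complexity statement below.

\section{Realities as thresholds}
\label{sec:thresholds}

Call the nonzero elements of $\Lt_B$ the \emph{thresholds} of $B$, and its co-prime
elements the \emph{strong thresholds} of $B$.
Both sets can be listed in polynomial time from their definitions.
For $c \in \Lt_R$, let
\[ g_c(z) = \{ B \in R \mid c[B] \leq z[B] \}. \]
The next lemma is the textbook description of filters and prime filters in a finite
lattice \cite{DP}.
It also appears in \cite[Section 5.1]{NPV}, and we include its proof.

\begin{lemma} \label{lem:thresholds}
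The (strong) realities are exactly the maps $g_c$ where $c[B]$ is a (strong) threshold of
$B$ for every $B \in R$.
\end{lemma}

\begin{proof}
The operations are attribute-wise, so $g$ preserves meets, or joins, if and only if every
$h_B$ does.
If an interpretation $h$ preserves meets, then $a = \bigwedge h^{-1}(1)$ satisfies
$h(a) = 1$.
Hence $a \neq 0$, and $h(x) = 1$ if and only if $a \leq x$.
Conversely, for any $a \neq 0$, this rule defines an interpretation that preserves meets.
It preserves joins precisely when $a$ is co-prime, by definition.
\end{proof}

Thus $X \imp A$ fails under $g_c$ if and only if some $z \in f_R(r)$ satisfies
\begin{equation} \label{eq:violation}
c[B] \leq z[B] \ \text{ for all } B \in X,
\qquad \text{and} \qquad
c[A] \nleq z[A].
\end{equation}

\section{Application to functional dependencies}
\label{sec:fd}

We now prove the classification, first for certainty and then for possibility.
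The four problems are the following.

\Problem{(Strongly) Certain Functional Dependency (CFD, SCFD)}
{A relation $r$ with its scheme context $\Ctx_R$, and an FD $X \imp A$.}
{Does $r \models_g X \imp A$ hold for every (strong) reality $g$?}

\Problem{(Strongly) Possible Functional Dependency (PFD, SPFD)}
{A relation $r$ with its scheme context $\Ctx_R$, and an FD $X \imp A$.}
{Does $r \models_g X \imp A$ hold for some (strong) reality $g$?}

\subsection{Certain functional dependencies}

\begin{theorem}[{\cite[Theorems 3 and 4]{NPV}}] \label{thm:certain}
\textsc{CFD} and \textsc{SCFD} are in $\mathsf{P}$.
\end{theorem}

\begin{proof}
If some attribute has no (strong) threshold, there is no (strong) reality and the answer
is yes.
Otherwise, the answer is no exactly when \eqref{eq:violation} holds for some vector $c$ of
(strong) thresholds and some $z \in f_R(r)$.
Choose $z$ first, in at most $|r|^2$ ways.
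Since $A \notin X$, the conditions in \eqref{eq:violation} concern distinct coordinates of
$c$.
Each can therefore be tested on its own, by scanning the (strong) thresholds of its
attribute.
\end{proof}

\subsection{Possible functional dependencies}

\begin{theorem}[{\cite[Theorem 5]{NPV}}] \label{thm:possible}
\textsc{PFD} is in $\mathsf{P}$.
\end{theorem}

\begin{proof}
If some attribute has no threshold, the answer is no.
Otherwise every $1_B$ is a threshold.
Raising $c[B]$ to $1_B$ for all $B \neq A$ cannot turn \eqref{eq:violation} from false to
true.
So it suffices to test the $|\Lt_A| - 1$ realities $g_c$ in which $c[B] = 1_B$ for all
$B \neq A$.
\end{proof}

This argument does not apply to strong realities, because $1_B$ need not be co-prime.
We come to the central statement.
Its first sentence is \cite[Theorem 6]{NPV}.

\begin{theorem} \label{thm:hard}
\textsc{SPFD} is $\NP$-complete.
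It remains so when all attributes share one fixed reflexive comparability function, with a
three-element domain and a four-element lattice.
\end{theorem}

\begin{proof}
A vector of strong thresholds is a certificate, checked with \eqref{eq:violation}.
So \textsc{SPFD} is in $\NP$.

Give every attribute the domain $\{\tr, \fa, \nul\}$, the lattice of subsets of
$\{\tr, \fa\}$, and the comparability function
\[
f(u, v) = \{ b \in \{\tr, \fa\} \mid u \text{ and } v \text{ are equal when } \nul
\text{ is read as } b \}.
\]
This function is commutative and reflexive.
It is surjective, since also $f(\tr, \fa) = \emptyset$ and $f(b, \nul) = \{b\}$ for both
truth values $b$.
The co-prime elements of the lattice are the two singletons.
Hence a strong reality is given by a map $\mu \colon R \to \{\tr, \fa\}$, and it regards
two values $u, v$ of $B$ as equal when $\mu(B) \in f(u, v)$.
In other words, it satisfies an FD if and only if this FD holds classically once each
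$\nul$ in each column $B$ is read as $\mu(B)$.

We reduce from \textsc{3-SAT}, the $\NP$-complete problem of deciding whether a
conjunction $\varphi$ of clauses with at most three literals is satisfiable \cite{Karp}.
Discard the clauses containing both a variable and its negation.
Let $X$ be the set of variables, and let $R = X \cup \{A\}$ for a new attribute $A$.
The relation $r$, built in polynomial time, consists of:
\begin{itemize}
\item a tuple $t_0$, equal to $\tr$ on $A$ and to $\nul$ on $X$;
\item for each clause $C$, a tuple $t_C$ equal to $\fa$ on $A$, which gives each variable
of $C$ the value falsifying its literal and is $\nul$ on the other variables.
\end{itemize}
Read the nulls according to any $\mu$.
The pairs of tuples that differ on $A$ are exactly the pairs $\{t_0, t_C\}$.
On $X$, the tuple $t_0$ becomes the assignment $\mu$, so it coincides with $t_C$ if and
only if $\mu$ falsifies every literal of $C$.
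Therefore $X \imp A$ holds if and only if $\mu$ satisfies $\varphi$.
In particular, $X \imp A$ is strongly possible if and only if $\varphi$ is satisfiable.
\end{proof}

\begin{remark}
Three values are needed, unless $\mathsf{P} = \NP$.
Indeed, if $|\dom(B)| \leq 2$, then $|\Lt_B| \leq 3$ because $f_B$ is commutative and
surjective.
So $\Lt_B$ is a chain, and all its thresholds are strong.
When this holds for every attribute, \textsc{SPFD} coincides with \textsc{PFD}.
\end{remark}

This completes the proof of the classification, which is displayed in Table
\ref{tab:complexity}.

\begin{table}[ht!]
\centering
\begin{tabular}{c | c | c}
 & Realities & Strong realities \\ \hline
Certainty & $\mathsf{P}$ (Theorem \ref{thm:certain}) &
$\mathsf{P}$ (Theorem \ref{thm:certain}) \\
Possibility & $\mathsf{P}$ (Theorem \ref{thm:possible}) &
$\NP$-complete (Theorem \ref{thm:hard})
\end{tabular}
\caption{Complexity of the four problems}
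\label{tab:complexity}
\end{table}

We end the section with sets of FDs.
As noted in \cite{NPV}, three entries of the table extend at once.
A set is (strongly) certain when each of its members is, and strong possibility of a set
is in $\NP$ and contains \textsc{SPFD}.
The fourth entry was left open.

\Problem{Possible Set of Functional Dependencies (PSFD)}
{A relation $r$ with its scheme context $\Ctx_R$, and a set $\FDs$ of FDs.}
{Is there a single reality $g$ such that $r \models_g X \imp A$ for all $X \imp A$ in
$\FDs$?}

\begin{theorem} \label{thm:sets}
\textsc{PSFD} is in $\mathsf{P}$.
\end{theorem}

\begin{proof}
Start with $c[B] = 1_B$ for all $B \in R$.
As long as \eqref{eq:violation} holds for some $X \imp A$ in $\FDs$ and some
$z \in f_R(r)$, replace $c[A]$ by $c[A] \land z[A]$.
Each step strictly lowers a coordinate, so there are at most $\sum_{B \in R} |\Lt_B|$
steps, each taking polynomial time.
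If the final vector $c$ has no zero coordinate, then $g_c$ is a reality satisfying $\FDs$,
and we answer yes.
Otherwise we answer no.

To justify the latter answer, let $d$ be a vector of thresholds such that $g_d$ satisfies
$\FDs$.
We show that $d \leq c$ throughout, so that no coordinate of $c$ can be zero.
This is true initially.
Suppose that it is true before a step using $X \imp A$ and $z$.
Then $d[B] \leq c[B] \leq z[B]$ for all $B \in X$.
Since $g_d$ satisfies $X \imp A$, we get $d[A] \leq z[A]$, and hence
$d[A] \leq c[A] \land z[A]$.
\end{proof}

\section{Related work}
\label{sec:related}

The framework, the five decision problems and Table \ref{tab:complexity} are due to
Nourine, Petit and Vilmin \cite{NPV}.
Their paper also characterizes realities in terms of closure systems and studies abstract
FDs.
We neither use nor reprove those results.

Our reduction keeps three ingredients of theirs: \textsc{3-SAT}, one attribute per
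variable, and the four-element Boolean lattice whose two co-prime elements encode a truth
value.
The comparability function and the relation are different.
They use two comparability functions on the integers, and represent the $j$-th clause by
two tuples with entries in $\{3j-2, 3j-1, 3j\}$.
They check through the spacing of these integers that distinct clauses do not interfere.
They then translate assignments into realities and back, with a case analysis on literals
in each direction.
In Theorem \ref{thm:hard}, clause tuples cannot interfere because they have the same value
on $A$.
Moreover, a strong reality is itself an assignment, so one equivalence gives both
directions.

For the polynomial cases, the proofs of \cite{NPV} pass from $f_R(r)$ to the lattice
$\Lt_r$ of all its meets, which can be exponentially large.
They characterize certainty and possibility in $\Lt_r$ \cite[Lemmas 2 and 3]{NPV}, and
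return to $f_R(r)$ through meet-irreducible elements and a closure operator.
Strong realities are handled with Markowsky's correspondence between prime and co-prime
elements \cite{Mar}.
Our test for certainty is essentially the one they reach.
The simplification lies in its justification, which never leaves $f_R(r)$.

Tables with one reference row and one row per constraint are a standard device.
They appear in the reductions from \textsc{Hitting Set} of Froese et al.\ \cite{FBNS} and
of Bl\"asius, Friedrich and Schirneck \cite[Lemma 6]{BFS}, where one seeks few columns
that distinguish all rows.
Truth tables with missing bits were studied by Boros, Ibaraki and Makino \cite{BIM}, and
FDs over tables with uncertain cells by Badia and Lemire \cite{BL}, among others.
In these two works, cells are completed independently.
In our reduction all nulls of a column receive the same value, which amounts to one marked
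null per column in the sense of Imieli\'nski and Lipski \cite{IL}.

Finally, the method behind Theorem \ref{thm:sets} is classical.
It is the propagation used for Horn formulas \cite{DG} and for inequalities over finite
semilattices \cite{RM}.
Our contribution there is the observation that \textsc{PSFD} has this form.

\section{Conclusion}
\label{sec:conclusion}

The complexity of possible and certain FDs can be determined directly from pairwise
comparisons of tuples.
For certainty, one fixes a pair of tuples and treats the attributes separately.
For possibility, one takes the thresholds as high as the data allow, and this also works
for sets of FDs.
Strong realities can force a choice between incomparable thresholds, and choosing a
Boolean default in each column already expresses satisfiability.

When all attributes share one fixed context, strong possibility is polynomial if the top
of the lattice is co-prime, by the argument of Theorem \ref{thm:possible}, and
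$\NP$-complete for the context of Theorem \ref{thm:hard}.
We have not classified the other fixed contexts, and it would be interesting to do so, both
for single FDs and for sets of FDs.

\end{document}
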